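\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\e}{{\mathbf e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title[PSPACE-completeness of computing spectra]{Quadratic congruences
and the PSPACE-completeness of computing spectra of two-frequency
Schr\"{o}dinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix models approximate the spectrum of a discretized
one-dimensional Schr\"{o}dinger operator with quasiperiodic potential,
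but their size is exponential in the number of digits required.  We
prove that for two frequencies no polynomial time method exists unless
P $=$ PSPACE.  There is an absolute constant $D$ for which it is
PSPACE-complete to decide whether $0$ is in the spectrum or at
distance at least $2^{-n}$ from it, given $n$ in unary, two rational
frequencies, and a trigonometric polynomial potential of degree at
most $D$.  Approximating this distance remains hard at nearby
irrational frequencies.  For Jacobi operators with $2\times 2$ blocks
the frequencies can be fixed in advance.  For almost every pair (given
access to its digits), and for explicit pairs such as
$(2^{1/3},3^{1/3})$, computing $n$ digits of the bottom of the spectrum
is PSPACE-hard, again with coefficients of bounded degree.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the cost of locating the spectrum of an infinite
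dimensional operator.  Our main example is the discretized
Schr\"{o}dinger operator
$$(H\psi)_j=\psi_{j+1}+\psi_{j-1}+v(x+j\theta)\psi_j$$
on $\ell^2(\Z)$, where $v$ is a trigonometric polynomial on a torus.
If there is one frequency and it is irrational, $H$ belongs to an
irrational rotation algebra.  Brown \cite{brown} showed that the AF
embedding of Pimsner and Voiculescu \cite{PV} then supplies explicit
matrices whose eigenvalues converge to the spectrum.  For frequencies
with bounded partial quotients, matrices of size $q$ give an error
$O(1/q)$.  He also saw, by counting eigenvalues, that this rate cannot
be improved for all operators in the algebra.  On this approach $n$
correct digits cost a matrix of size about $2^n$.

The counting argument only says that a picture of the entire spectrum
may have exponentially many points.  It leaves open the cost of a
question with a short answer, such as whether one given energy is in a
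gap.  One could hope that the rigid structure of a quasiperiodic
operator allows us to answer such a question without working through
an exponentially large matrix.

Later work has mostly asked which spectral problems can be solved at
all.  Algorithms with two-sided error bounds are now known for large
classes of band operators (see Chandler-Wilde, Chonchaiya and Lindner
\cite{CCL} and Hege, Moscolari and Teufel \cite{HMT}).  Their error
bounds also call for matrices of size exponential in $n$.  The lower
bounds of Colbrook, Embree and Fillman \cite{CEF} count the successive
limits that an algorithm needs, and are proved with adversarial
limit-periodic potentials; see also \cite{CC} for spectral types.
Hardness in the sense of complexity theory is known when the input has
room for a circuit.  For instance, exponentially precise ground state
energies of many-body Hamiltonians are PSPACE-complete \cite{FL}, and
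so are differential equations with polynomial time computable Lipschitz
coefficients \cite{kawamura}.  We know of no earlier result of this
kind for one particle in a quasiperiodic potential described by a
bounded list of numbers.

We determine the complexity of the problem for two frequencies.  There
is an absolute constant $D$ such that, given $n$ in unary,
$\theta\in\Q^2$ and $v$ of degree at most $D$, it is PSPACE-complete
to distinguish $0\in\sigma(H)$ from $\dist(0,\sigma(H))\geq 2^{-n}$
(Theorem \ref{thm:main}).  The potential may be taken as small as we
please, and approximating the distance remains hard after a small
irrational perturbation of $\theta$.  In that theorem the frequencies
are part of the input.  If we allow Jacobi operators with $2\times2$
blocks, then they can be fixed once and for all, subject to a
Diophantine condition which holds almost everywhere.  In that setting
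even the bottom of the spectrum is PSPACE-hard to compute to $n$
digits, with the degree bounded in terms of $\theta$ and with a
reduction that may read the digits of $\theta$ (Theorem
\ref{thm:fixed}).  We prove no lower bound for one frequency.

The difficulty is that a bounded list of Fourier coefficients has no
evident place to store a program.  Both proofs start from the following
fact.

\medskip
{\noindent\bf Observation}: The residues of $u^2+pu$ modulo $M$, read
in order as $u$ runs through an interval, can be made to spell out an
exponentially long computation, although $p$ and $M$ have only
polynomially many digits.
\medskip

This comes from combining two classical constructions: Barrington's
simulation of formulas by words in a simple group \cite{barrington},
and the reduction of subset sums to quadratic congruences due to
Manders and Adleman \cite{MA}.  Our main task is to make an operator
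read the residues and multiply the corresponding group elements.  A
Schr\"{o}dinger operator can do so because a wave crossing a slowly
varying potential gains an exponentially large phase, and this phase
can depend quadratically on a second, slower variable.  For fixed
frequencies the mechanism is different.  There we arrange that an orbit
of the rotation comes very close to one of a few parabolas exactly at
the solutions of the congruences.

Section 2 fixes the conventions, proves the upper bound, and collects
the estimates on matrix products that we need.

Section 3 turns the Observation into a precise statement.

Section 4 contains the main theorem, for Schr\"{o}dinger operators.

Section 5 treats fixed frequencies.  It does not depend on Section 4.

\section{Preliminaries}

Let $\T=\R/\Z$ and $\theta\in\R^2$, and let $h$ and $v=v^*$ be
Lipschitz functions from $\T^2$ to $M_k(\C)$.  For $x\in\T^2$ put
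$x_j=x+j\theta$ and define $H_x$ on $\ell^2(\Z,\C^k)$ by
\begin{equation}\label{eq:H}
(H_x\psi)_j=h(x_j)^*\psi_{j+1}+h(x_{j-1})\psi_{j-1}+v(x_j)\psi_j .
\end{equation}
The Schr\"{o}dinger case is $k=1$, $h=1$.  The family $(H_x)$ is a
self-adjoint element $H$ of $M_k(C(\T^2)\rtimes_\theta\Z)$, whose
spectrum $\sigma(H)$ is the closure of $\bigcup_x\sigma(H_x)$.  If
$1,\theta_1,\theta_2$ are rationally independent, then
$\sigma(H)=\sigma(H_x)$ for every $x$.

Algorithms are Turing machines.  Rational numbers are written in
binary, and the number $n$ of digits requested is written in unary.  A
trigonometric polynomial is {\em rational} if its Fourier coefficients
are in $\Q(i)$.

The first lemma is a standard finite section estimate (cf.\ \cite{CCL},
\cite{HMT}, and \cite{AMS} for the continuity statement).

\begin{lem}\label{lem:sections}
Let $W$ bound $\|h\|_\infty$ and the Lipschitz constants of $h$ and
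$v$, and let $E\in\R$.  Let $\nu_N(x)$ be the minimum of
$\|(H_x-E)\psi\|$ over unit vectors supported in $[1,N]$.  Then
$$\dist(E,\sigma(H))\leq\inf_x\nu_N(x)\leq\dist(E,\sigma(H))+2\pi W/N.$$
Moving $\theta$ a distance $\delta\leq1$ changes $\dist(E,\sigma(H))$
by at most $13W\sqrt\delta$.
\end{lem}

\begin{proof}
The first inequality is clear.  Let $\phi$ be the unit vector
proportional to $\sin(\pi j/(N+1))$ on $[1,N]$ and zero elsewhere, so
that $\sum_j(\phi_{j+1}-\phi_j)^2\leq\pi^2/N^2$.  Its translates
$\phi^{(l)}$, acting by multiplication, satisfy
$$\sum_l\|\phi^{(l)}\psi\|^2=\|\psi\|^2,\qquad
\sum_l\|[H_x,\phi^{(l)}]\psi\|^2\leq(2\pi W/N)^2\|\psi\|^2.$$
Applying the definition of $\nu_N$ to each $\phi^{(l)}\psi$ gives
$(\inf\nu_N)\|\psi\|\leq\|(H_x-E)\psi\|+2\pi W\|\psi\|/N$, which is the
second inequality.  Moving $\theta$ changes $\nu_N(x)$ by at most
$3WN\delta$, and we take $N=\lceil\delta^{-1/2}\rceil$.
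\end{proof}

\begin{lem}\label{lem:upper}
Let $\theta$ be either a rational input or a fixed algebraic vector.
Given $n$, a rational $E$ and rational trigonometric polynomials $h,v$,
one can compute $\dist(E,\sigma(H))$ within $2^{-n}$ in polynomial
space.
\end{lem}

\begin{proof}
By Lemma \ref{lem:sections} it is enough to minimize $\nu_N(x)$, for an
exponentially large $N$, over an exponentially fine grid.  The number
$\nu_N(x)^2$ is the least eigenvalue of a Hermitian matrix, any entry
of which can be approximated in polynomial time.  After rounding the
entries, bisection and Sylvester's criterion reduce the problem to
signs of determinants.  Determinants can be computed in space
polynomial in the logarithm of the input length \cite{berkowitz},
\cite{borodin}.  We recompute entries when needed instead of storing
them.
\end{proof}

For lower bounds we use the theorem of Stockmeyer and Meyer \cite{SM}
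that deciding the truth of a quantified Boolean formula $\Phi$ is
PSPACE-complete.  Write $|\Phi|$ for the length of $\Phi$.  A number
depending on $\Phi$ is {\em moderate} if its absolute value is at most
$2^{{\rm poly}(|\Phi|)}$.  It is {\em computable} if, in addition, it
can be found within $2^{-n}$ in time polynomial in $|\Phi|+n$.  The word
{\em bounded} always means bounded independently of $\Phi$.  When we
choose a parameter ``large'' below, it only has to exceed a fixed
polynomial in moderate quantities already chosen.  We make boundedly
many such choices, so all of them can be taken moderate.

Next we set up notation for the equation $Y'=A(y)Y$, where $A$ is a
$1$-periodic, locally integrable function with values in $M_2(\R)$.  Its
{\em propagator} over $[y_0,y_1]$ is $Y(y_1)Y(y_0)^{-1}$, for any
invertible solution $Y$.  Let $\Gamma(A)\geq1$ be the supremum of the
norms of the propagators over intervals of length at most $1$.  Let
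$\disc(A)$ be the trace of the propagator over an interval of length
$1$, which does not depend on the interval.  If $g$ is a smooth,
$1$-periodic, invertible matrix function, then $gY$ solves the equation
with coefficient $A^g=g'g^{-1}+gAg^{-1}$.  Hence
\begin{equation}\label{eq:gauge}
\disc(A^g)=\disc(A),\qquad
\Gamma(A^g)\leq\|g\|_\infty\|g^{-1}\|_\infty\Gamma(A).
\end{equation}

\begin{lem}\label{lem:stable}
\begin{enumerate}
\item Let $\Gamma\geq1$ bound the norms of all products
$A_kA_{k-1}\cdots A_j$ with $1\leq j\leq k\leq m$.  If
$\delta=\sum_j\|\tilde A_j-A_j\|\leq1/\Gamma$, then
$\|\tilde A_m\cdots\tilde A_1-A_m\cdots A_1\|\leq2\Gamma^2\delta$.
\item If $\delta=\int_0^1\|\tilde A-A\|\leq1/\Gamma(A)$, then the
propagators of $A$ and $\tilde A$ over any interval of length at most
$1$ differ by at most $2\Gamma(A)^2\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Expand in powers of the perturbation.  The terms of order $l$ have
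total norm at most $\Gamma^{l+1}\delta^l/l!$, and
$\Gamma(e^{\Gamma\delta}-1)\leq2\Gamma^2\delta$.
\end{proof}

We also need the classical averaging principle, with explicit
constants.

\begin{lem}\label{lem:average}
Let $A:\T^2\to M_2(\R)$ be smooth, let $W\geq1$ bound $\|A(t,y)\|$ and
$\|\partial_yA(t,y)\|$, and put $\bar A(y)=\int_0^1A(t,y)\,dt$.  Let
$\varphi(y)$ be either $y$ or $\sin2\pi y$, let $N$ be a positive
integer, and let $t_0\in\R$.  Over any interval of length at most $1$,
the propagators of $A(t_0+N\varphi(y),y)$ and $\bar A(y)$ differ by at
most $C\Gamma(\bar A)^2W^2N^{-1/4}$, provided this number is at most
$1$.  Here $C$ is an absolute constant.
\end{lem}

\begin{proof}
The function $F(t,y)=\int_0^t(A(s,y)-\bar A(y))\,ds$ is periodic, and
$\|F\|,\|\partial_yF\|\leq2W$.  Along $t=t_0+N\varphi(y)$ we have
$$A-\bar A=\frac{1}{N\varphi'}\Big(\frac{dF}{dy}-\partial_yF\Big).$$
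Within an interval of length at most $1$, the set where
$|\varphi'|<N^{-1/2}$ has measure $O(N^{-1/2})$.  The rest consists of
at most three intervals, on which $1/\varphi'$ has supremum and
variation $O(N^{1/2})$.  Integrating by parts there, we find that the
integral of $A-\bar A$ over any interval of length at most $1$ is
$O(WN^{-1/2})$.

Cut the given interval into $m=\lceil N^{1/4}\rceil$ equal parts.  The
proviso ensures $m\geq W$.  On each part, either propagator is $1$ plus
the integral of its coefficient plus $O(W^2/m^2)$.  The differences add
up to $O(mWN^{-1/2}+W^2/m)=O(W^2N^{-1/4})$, and Lemma
\ref{lem:stable}(1) applies.
\end{proof}

\section{The Barrington and Manders-Adleman Constructions}

The first lemma is a form of Barrington's theorem \cite{barrington}.
The commutator trick goes back to Maurer and Rhodes \cite{MR}, and its
use for PSPACE to Cai and Furst \cite{CF}.  We include the proof
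because we need part (2), which keeps errors under control in a
non-compact group.

\begin{lem}\label{lem:word}
Let $G$ be a non-abelian simple group with a generating set which
contains $1$ and is closed under inverses.  Let $\iota\in G$ have order
two, and let $g_0\in G$.  There are generators $g_1,\dots,g_d$ and a
constant $C$ such that to each quantified Boolean formula $\Phi$ one can
assign a word $a_1,\dots,a_T$ in the letters $1,\dots,d$ with the
following properties.
\begin{enumerate}
\item $g_{a_T}\cdots g_{a_1}$ is $g_0\iota$ if $\Phi$ is true and $g_0$
if $\Phi$ is false.
\item Each partial product $g_{a_k}\cdots g_{a_1}$ equals a product of
at most $C|\Phi|$ of the elements $g_1,\dots,g_d$.
\item $T$ is a power of two, $T\leq C^{|\Phi|}$, and $T$ and $a_k$ are
computable in polynomial time from $\Phi$ and $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Represent false by $1$ and true by $\iota$.  The conjugates of $\iota$
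generate $G$, so one of them, say $c\iota c^{-1}$, does not commute with
$\iota$.  For $X,Y\in\{1,\iota\}$, the expressions $(XcYc^{-1})^2$ and
$(cYc^{-1}X)^2$ equal $1$ unless $X=Y=\iota$.  In that case they equal
some $w\neq1$ and its inverse.  By simplicity $\iota$ is a product of
conjugates of $w^{\pm1}$.  We thus obtain a word in $X$, $Y$ and fixed
generators which computes AND on $\{1,\iota\}$.  Since $\iota X$
computes NOT, there is such a word for OR too.

Put $\Phi$ in prenex form.  To a complete assignment of the variables
attach a fixed word for $\iota$ if it satisfies the quantifier-free
part, and an equally long string of $1$'s otherwise.  Now remove the
quantifiers one at a time, starting with the innermost.  At each step
substitute the words for the two values of the variable into the AND
word or the OR word.  Finally append a word for $g_0$ and pad with
$1$'s.  This gives (1).

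All words at the same depth of the recursion have the same length, so
the $k$th letter is found by descending through the recursion.  This
gives (3).  An initial segment of a word at one depth consists of
boundedly many letters, boundedly many complete words of the next depth
(each with value $1$ or $\iota$), and one initial segment of such a
word.  Induction gives (2).
\end{proof}

Manders and Adleman \cite{MA} encoded the existence of a solution of a
subset sum problem in a quadratic congruence.  We adapt their
construction so that it records all solutions, in order and with
labels.  Ordered subset sums were used for a similar purpose in
\cite{BFLW}.

\begin{lem}\label{lem:congruence}
Keep the notation of Lemma \ref{lem:word}.  Given $\Phi$ and a positive
integer $B$, one can compute in polynomial time positive integers $M$,
$p$, $u_*$ and distinct integers $\gamma_1,\dots,\gamma_d\in[0,M)$ with
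the following property.  The integers $u$ with $|u|\leq Bu_*$ for which
$u^2+pu$ is congruent modulo $M$ to one of the $\gamma_a$ form a list
$$0\leq u_1<u_2<\dots<u_T\leq u_*,$$
and $u_k^2+pu_k\equiv\gamma_{a_k}\pmod M$ for each $k$.
\end{lem}

\begin{proof}
Build a circuit of NAND gates which computes the binary digits of $a_k$
from those of $k-1$.  A gate with inputs $x,y$ and output $z$ is
described by the equation $x+y+2z-z'-2=0$.  Indeed, for
$x,y\in\{0,1\}$ this has exactly one solution $(z,z')\in\{0,1\}^2$, and
$z$ is the correct output.  List all variables as $z_1,\dots,z_m$,
beginning with the digits of $k-1$, most significant first.  The gate
equations $\ell_1=\dots=\ell_r=0$ then have exactly $T$ solutions
$z^{(1)},\dots,z^{(T)}$ in $\{0,1\}^m$, in lexicographic order.  A
linear form $\ell_0$ in the output variables satisfies
$\ell_0(z^{(k)})=a_k$.

Take an integer $b$ exceeding all values of $|\ell_j|$ and $|\ell_0-a|$
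on $\{0,1\}^m$, for $1\leq a\leq d$, and put
$$\ell(z)=\sum_{j=0}^rb^j\ell_j(z)=c_0+\sum_{i=1}^mc_iz_i.$$
For $z\in\{0,1\}^m$ we have $\ell(z)\in\{1,\dots,d\}$ if and only if
$z$ is one of the $z^{(k)}$, and $\ell(z^{(k)})=a_k$.

Let $M_2$ be the least power of $3$ exceeding
$3(d+\sum_{i\geq0}|c_i|)$.  For $1\leq i\leq m$, let $q_i$ be the least
power of the $i$th prime after $3$ with $q_i\geq4^{m+3}BM_2$.  Put
$M_1=\prod q_i$ and $M=M_1M_2$.  Choose integers $s_i=n_iM_1/q_i$ with
$$\gcd(n_i,q_i)=1,\qquad 2s_i\equiv3c_i\pmod{M_2},\qquad
1\leq4^{i+1}Bs_i/M_1\leq5/4.$$
This is possible because the last condition allows $n_i$ an interval of
length at least $4M_2$, and of two consecutive solutions of the
congruence at least one is prime to $q_i$.  Put $s=\sum s_i$ and
$u_*=2s$.  Then $s_i>\sum_{j>i}s_j$ and $2Bu_*<M_1$.

Choose $c\in[1,M]$ with $c\equiv-s\pmod{M_1}$ and
$c\equiv1+3c_0\pmod{M_2}$.  Set $p=2c$, so that $u^2+pu=(c+u)^2-c^2$.
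Define $\gamma_a$ by
$$\gamma_a+c^2\equiv s^2\pmod{M_1},\qquad
\gamma_a+c^2\equiv(1+3a)^2\pmod{M_2}.$$
Modulo $q_i$ we have $s\equiv s_i$, which is a unit, so the square
roots of $s^2$ modulo $M_1$ are the numbers $\sum\pm s_i$.  Thus
$(c+u)^2\equiv s^2\pmod{M_1}$ if and only if
$u\equiv2\sum z_is_i\pmod{M_1}$ for some $z\in\{0,1\}^m$.  When
$|u|\leq Bu_*$, this congruence forces $u=2\sum z_is_i$.  In that case
$c+u\equiv1+3\ell(z)\pmod{M_2}$.  Squaring is injective on the residues
modulo $M_2$ which are $1$ modulo $3$.  By the choice of $M_2$, it
follows that the $\gamma_a$ are distinct, and that
$u^2+pu\equiv\gamma_a$ exactly when $\ell(z)=a$.  Finally,
$z\mapsto2\sum z_is_i$ is strictly increasing for the lexicographic
order.
\end{proof}

\section{Computing Spectra of Two-frequency Schr\"{o}dinger Operators}

\begin{thm}\label{thm:main}
There are an absolute constant $D$ and a polynomial time algorithm
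which, given a quantified Boolean formula $\Phi$, outputs $n$ in unary,
$\theta\in\Q^2$, and a real-valued rational trigonometric polynomial
$v$ on $\T^2$ of degree at most $D$, such that the Schr\"{o}dinger
operators
$$(H_x\psi)_j=\psi_{j+1}+\psi_{j-1}+v(x+j\theta)\psi_j$$
have the following properties.
\begin{enumerate}
\item If $\Phi$ is true, then $[-2^{-n},2^{-n}]\subset\sigma(H_x)$ for
every $x$.
\item If $\Phi$ is false, then
$[-2^{-n},2^{-n}]\cap\sigma(H_x)=\emptyset$ for every $x$.
\item If $\theta$ is replaced by any vector within $2^{-2n-12}$ of it,
then $\dist(0,\sigma(H))$ is at most $\frac14 2^{-n}$ when $\Phi$ is
true and at least $\frac34 2^{-n}$ when $\Phi$ is false.
\end{enumerate}
Consequently, for inputs $(n,\theta,v)$ of this form, it is
PSPACE-complete to distinguish $0\in\sigma(H)$ from
$\dist(0,\sigma(H))\geq2^{-n}$.
\end{thm}

We will first write down a differential equation which multiplies out
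the word of Lemma \ref{lem:word}.  We then simplify its coefficient in
stages until it is the continuum limit of a Schr\"{o}dinger equation.
Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
and for $\zeta\in\C$ let
$X(\zeta)=({\rm Re}\,\zeta)S+({\rm Im}\,\zeta)Z$.  Then
$\|X(\zeta)\|=|\zeta|$.  Since $SJ=Z=-JS$,
\begin{equation}\label{eq:rotate}
e^{\Psi J}X(\zeta e^{2i\Psi})e^{-\Psi J}=X(\zeta)\qquad(\Psi\in\R).
\end{equation}

\begin{defn}
A periodic coefficient $A$ {\em encodes $\Phi$ with error $\delta$} if
$\Gamma(A)$ is moderate and $|\disc(A)|$ is within $\delta$ of $0$ when
$\Phi$ is true, and within $\delta$ of $5/2$ when $\Phi$ is false.

A {\em phase sum} is a function on $\T$ given in the form
$\sum_{\nu=1}^rc_\nu(y)e^{if_\nu(y)}$, where $r$ is bounded and
$c_\nu,f_\nu$ are real trigonometric polynomials of bounded degree with
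computable coefficients.
\end{defn}

Sums, products, complex conjugates and derivatives of phase sums are
again phase sums.  The coefficients of $f_\nu$ may be exponentially
large, so a phase sum can oscillate exponentially fast.

To detect solutions of congruences we use the function
\begin{equation}\label{eq:bessel}
\mathcal J(s)=\int_0^12\cos^2(2\pi t)\,e^{is\sin2\pi t}\,dt
=\frac{2J_1(s)}{s},
\end{equation}
where $J_1$ is the Bessel function.  It satisfies
$|\mathcal J(s)|\leq\min(1,2/|s|)$ and $|\mathcal J'|\leq1$.  By
\cite[10.22.43]{DLMF},
$$I:=\int_\R\mathcal J(\pi^2s^2)\,ds
=\frac2\pi\int_0^\infty J_1(s)s^{-3/2}\,ds
=\frac{\Gamma(1/4)}{\sqrt2\,\pi\,\Gamma(7/4)},$$
where, in this formula only, $\Gamma$ is Euler's function.  All we use
is that $I$ is positive and computable.

\begin{lem}\label{lem:ode}
From $\Phi$ one can compute phase sums $\omega$ and $P$, with $P$ real,
such that $X(\omega\,\mathcal J(P))$ encodes $\Phi$ with error $1/25$.
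\end{lem}

\begin{proof}
Let $G$ be $PSL_2$ over the field of real algebraic numbers.  This
group is simple.  By polar decomposition the positive definite matrices
generate a normal subgroup, so they generate $G$.  Apply Lemma
\ref{lem:word} with these generators, with $\iota=J$, and with
$g_0={\rm diag}(2,\frac12)$.  Write $g_a=\exp X(\beta_a)$; the
$\beta_a$ are computable constants.  The matrix
$g_{a_T}\cdots g_{a_1}$ has trace $0$ if $\Phi$ is true and trace
$\pm5/2$ otherwise.

Apply Lemma \ref{lem:congruence} with a large $B$, to be specified.  For
real $u$ put
$$\Theta(u)=\prod_{a=1}^d\sin^2\frac{\pi(u^2+pu-\gamma_a)}{M}.$$
Let $\beta(u)$ be the polynomial of degree less than $d$ in
$e^{2\pi i(u^2+pu)/M}$ which equals $\beta_a$ when
$u^2+pu\equiv\gamma_a$.  Let $W\geq1$ be a moderate bound for $\beta$,
$\beta'$ and $\Theta'$ on $|u|\leq Bu_*+1$.  Given large parameters
$\Lambda_1,\Lambda_2,\Lambda_3$, define
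$$P_0(u)=\Lambda_3^2\sin^2\pi u+\Lambda_2\Theta(u),\qquad
K(u)=I^{-1}\Lambda_3\,\beta(u)\,\mathcal J(P_0(u)).$$
We compare $K$ with the train of disjoint pulses
$$K_0(u)=\sum_{k=1}^T\beta_{a_k}\Lambda_3\,\kappa(\Lambda_3(u-u_k)).$$
Here $\kappa(s)$ is $\mathcal J(\pi^2s^2)$, cut off to
$|s|\leq\Lambda_1$ and divided by its integral, which is
$I+O(1/\Lambda_1)$.  Note that $\kappa$ is real and
$\|\kappa\|_{L^1}$ is bounded.

Fix an integer $l$ with $|l|\leq Bu_*$, and write $u=l+s/\Lambda_3$
with $|s|\leq\Lambda_3/2$.  Since $P_0(u)\geq4s^2$, the range
$|s|>\Lambda_1$ contributes $O(W/\Lambda_1)$ to $\int|K|\,du$.  For
$|s|\leq\Lambda_1$ we have
$$P_0(u)=\pi^2s^2+\Lambda_2\Theta(l)
+O\Big(\frac{W\Lambda_1^4\Lambda_2}{\Lambda_3}\Big),\qquad
\beta(u)=\beta(l)+O\Big(\frac{W\Lambda_1}{\Lambda_3}\Big).$$
If $l=u_k$, then $\Theta(l)=0$ and $\beta(l)=\beta_{a_k}$.  If $l$ is
not one of the $u_k$, then $\Theta(l)\geq M^{-2d}$.  In both cases the
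bounds on $\mathcal J$ and $\mathcal J'$ give
\begin{equation}\label{eq:pulses}
\int_{l-1/2}^{l+1/2}|K-K_0|\,du=O\Big(\frac{W}{\Lambda_1}
+\frac{W\Lambda_1M^{2d}}{\Lambda_2}
+\frac{W^2\Lambda_1^5\Lambda_2}{\Lambda_3}\Big).
\end{equation}

Now substitute $u(y)=Bu_*\sin2\pi y$ and put
$$P(y)=P_0(u(y)),\qquad
\omega(y)=\frac{1+\cos2\pi y}{2}\,u'(y)\,I^{-1}\Lambda_3\,\beta(u(y)).$$
These are phase sums, and
$\omega\,\mathcal J(P)=\frac12(1+\cos2\pi y)\,u'K(u)$.  Let $b_0$ be the
periodic function equal to $u'K_0(u)$ on $[-\frac14,\frac14]$ and to $0$
on $[\frac14,\frac34]$.  Across the $k$th pulse $X(b_0)$ is a real
multiple of the fixed matrix $X(\beta_{a_k})$, and its propagator is
$g_{a_k}$.  Thus $X(b_0)$ encodes $\Phi$ with error $0$.  Indeed, by
Lemma \ref{lem:word}(2), $\Gamma(X(b_0))$ has a moderate bound
$\Gamma_0$ which is independent of $B$ and the $\Lambda_i$.

Wherever $K_0(u(y))\neq0$ we have $|\sin2\pi y|\leq2/B$.  At such points
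$\frac12(1+\cos2\pi y)$ is within $2/B^2$ of $1$ on
$[-\frac14,\frac14]$, and within $2/B^2$ of $0$ on $[\frac14,\frac34]$.
Therefore
$$\int_0^1|\omega\,\mathcal J(P)-b_0|\,dy\leq
2\int_{-Bu_*}^{Bu_*}|K-K_0|\,du+O(T/B^2).$$
Choose $B$, $\Lambda_1$, $\Lambda_2$, $\Lambda_3$ large, in this order.
By \eqref{eq:pulses} we can make the right side at most
$1/(100\Gamma_0^2)$, and Lemma \ref{lem:stable}(2) finishes the proof.
\end{proof}

The next step removes the Bessel function.

\begin{lem}\label{lem:phasesum}
From $\Phi$ one can compute a phase sum $b$ such that $X(b)$ encodes
$\Phi$ with error $3/25$.
\end{lem}

\begin{proof}
By \eqref{eq:bessel}, the coefficient in Lemma \ref{lem:ode} is the
average over $t\in\T$ of
$$X\big(2\omega(y)\cos^2(2\pi t)\,e^{iP(y)\sin2\pi t}\big).$$
Substitute $t=t_1(y)=N_1\sin2\pi y$.  For large $N_1$ the result encodes
$\Phi$ with error $2/25$, by Lemma \ref{lem:average}.  Apply
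\eqref{eq:gauge} with $g=e^{\Psi_1J}$, where
$\Psi_1=\frac12P\sin2\pi t_1$.  By \eqref{eq:rotate} the new
coefficient is
$$\Psi_1'J+X(2\omega\cos^22\pi t_1)=:
\begin{pmatrix}\alpha&\alpha_+\\ \alpha_-&-\alpha\end{pmatrix}.$$
Its entries are real phase sums, but it need not be symmetric.

To restore symmetry, let $I_0$ and $I_1$ be the averages over $\T$ of
$e^{2\sin2\pi t}$ and $e^{2\sin2\pi t}\sin2\pi t$.  Both are positive
and computable.  Put
$$\eta(t,y)=\frac{\alpha_-(y)+\alpha_+(y)}{2I_0}
+\frac{\alpha_-(y)-\alpha_+(y)}{2I_1}\sin2\pi t .$$
The preceding coefficient is then the average over $t$ of
$$\begin{pmatrix}\alpha&\eta\,e^{-2\sin2\pi t}\\
\eta\,e^{2\sin2\pi t}&-\alpha\end{pmatrix}.$$
Substitute $t=t_2(y)=N_2\sin2\pi y$, with $N_2$ so large that the result
encodes $\Phi$ with error $3/25$.  Apply \eqref{eq:gauge} with
$g=e^{\Psi_2Z}$, where $\Psi_2=\sin2\pi t_2$.  We obtain
$(\alpha+\Psi_2')Z+\eta S=X(b)$, and
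$b=\eta(t_2(y),y)+i(\alpha+\Psi_2')$ is a phase sum.
\end{proof}

Now the second variable of the torus comes in.  We use it to generate
the large phases, one at each critical point of an oscillatory
integral.

\begin{lem}\label{lem:twovariables}
From $\Phi$ one can compute a moderate positive integer $N$ and a real
trigonometric polynomial $V$ on $\T^2$, of bounded degree and with
computable coefficients, such that
$$A_{t_0}(y)=\begin{pmatrix}0&-V(t_0+Ny+\frac12,\,y)\\
V(t_0+Ny,\,y)&0\end{pmatrix}$$
encodes $\Phi$ with error $1/5$, uniformly in $t_0\in\R$.
\end{lem}

\begin{proof}
Write the function in Lemma \ref{lem:phasesum} as
$b=\sum_{\nu=1}^rc_\nu e^{if_\nu}$.  Adding a zero term if necessary,
assume that $r$ is even.  The critical points of $\cos2\pi rt$ are
$\tau_\nu=\nu/(2r)$.  If $\Lambda\geq1$ and
$\Lambda\equiv\pi/4\pmod{2\pi}$, the stationary phase formula
\cite[Theorem 7.7.5]{hormander} gives, for smooth $F$ on $\T$,
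\begin{equation}\label{eq:stationary}
r\sqrt{2\pi\Lambda}\int_0^1F(t)e^{i\Lambda\cos2\pi rt}\,dt
=\sum_{\nu=1}^{2r}F(\tau_\nu)+O_r\big(\Lambda^{-1/2}\|F\|_{C^2}\big).
\end{equation}
(The congruence makes the usual factors $e^{\pm i(\Lambda-\pi/4)}$ equal
to $1$.)

Fix real trigonometric polynomials $\chi_1,\dots,\chi_r$ of period
$\frac12$ with $\chi_\nu(\tau_{\nu'})=\delta_{\nu\nu'}$ for
$1\leq\nu,\nu'\leq r$.  Rescaled translates of a Fej\'er kernel will do.
Define
\begin{align*}
2\Psi(t,y)&=\Lambda\cos2\pi rt+2\pi t
+\sum_{\nu=1}^r\chi_\nu(t)\big(f_\nu(y)-2\pi\tau_\nu\big),\\
\mu(t,y)&=\tfrac12r\sqrt{2\pi\Lambda}\,
\sum_{\nu=1}^r\chi_\nu(t)\cos\big(2\pi(t-\tau_\nu)\big)\,c_\nu(y).
\end{align*}
Then
\begin{equation}\label{eq:half}
\Psi(t+\tfrac12,y)=\Psi(t,y)+\tfrac\pi2,\qquad
\mu(t+\tfrac12,y)=-\mu(t,y).
\end{equation}
Moreover
$\mu e^{2i\Psi}=r\sqrt{2\pi\Lambda}\,F_y(t)e^{i\Lambda\cos2\pi rt}$,
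where $F_y$ does not depend on $\Lambda$, has period $\frac12$, and has
moderate $C^2$ norm uniformly in $y$.  For $1\leq\nu\leq r$ we have
$F_y(\tau_\nu)=\frac12c_\nu(y)e^{if_\nu(y)}$.  By
\eqref{eq:stationary}, the average of $\mu e^{2i\Psi}$ over $t$ differs
from $b(y)$ by at most a moderate multiple of $\Lambda^{-1/2}$, the
multiple being independent of $\Lambda$.

Choose $\Lambda$ large and apply Lemma \ref{lem:stable}(2).  Then choose
a large even $N$ and apply Lemma \ref{lem:average} with $\varphi(y)=y$.
We find that $X(\mu e^{2i\Psi})$, evaluated along $t=t_0+Ny$, encodes
$\Phi$ with error $1/5$, uniformly in $t_0$.

Along this line $g=e^{\Psi J}$ has period $1$, because $N$ is even.  By
\eqref{eq:rotate} it transforms the coefficient into
$(N\partial_t\Psi+\partial_y\Psi)J+\mu S$.  Put
$$V=N\partial_t\Psi+\partial_y\Psi+\mu .$$
This is a real trigonometric polynomial of bounded degree, and
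\eqref{eq:half} shows that the transformed coefficient is $A_{t_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $N$ and $V$ from Lemma \ref{lem:twovariables}, and let $D$ be the
bound on the degree of $V$.  Let $W\geq1$ be a moderate bound for $V$
and its gradient, and let $\Gamma$ be a moderate bound for all
$\Gamma(A_{t_0})$.  Let $Q$ be a large power of two, and put
$$2^{-n}=Q^{-2},\qquad
\theta=\Big(\frac12+\frac{N}{2Q},\ \frac1{2Q}\Big).$$
Round the coefficients of $V/Q$ to get a real-valued rational $v$ with
$\|v-V/Q\|_{C^1}\leq Q^{-2}$.  Each $H_x$ is periodic with period $2Q$.

Let $|E|\leq Q^{-2}$ and $x\in\T^2$.  Write $x=(t_0+Ny_0,y_0)$ and
$y_k=y_0+k/Q$.  In $\T^2$ we have $x_{2k}=(t_0+Ny_k,y_k)$, while
$x_{2k+1}$ is within $N/Q$ of $x_{2k}+(\frac12,0)$.  With
$w_j=E-v(x_j)$, two consecutive transfer matrices multiply to give
\begin{align*}
-\begin{pmatrix}w_{2k+1}&-1\\1&0\end{pmatrix}
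\begin{pmatrix}w_{2k}&-1\\1&0\end{pmatrix}
&=\begin{pmatrix}1-w_{2k}w_{2k+1}&w_{2k+1}\\-w_{2k}&1\end{pmatrix}\\
&=1+\frac1QA_{t_0}(y_k)+O\Big(\frac{NW^2}{Q^2}\Big).
\end{align*}
The propagator of $A_{t_0}$ over $[y_k,y_{k+1}]$ has the same
expansion.  Multiply over $0\leq k<Q$ and use Lemma
\ref{lem:stable}(1).  The transfer matrix of $H_x$ over a period then
has trace $\disc(A_{t_0})+O(\Gamma^2NW^2/Q)$.  For large $Q$, the
absolute value of this trace is at most $1/4$ if $\Phi$ is true and at
least $9/4$ if $\Phi$ is false.  By Floquet theory
\cite[Chapter 7]{teschl}, $E\in\sigma(H_x)$ exactly when it is at most
$2$.  This proves (1) and (2).

For large $Q$ the Lipschitz constant of $v$ is at most $1$.  Part (3)
then follows from Lemma \ref{lem:sections}, since
$13\cdot2^{-n-6}<\frac14 2^{-n}$.  As $Q$ is moderate, $n$ is polynomial
in $|\Phi|$, and the whole construction takes polynomial time.  Finally,
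Lemma \ref{lem:upper} places the problem in PSPACE.
\end{proof}

\begin{rem} {\em Irrational frequencies and weak coupling.}
Part (3) applies to $\theta+2^{-2n-14}(\sqrt2,\sqrt3)$.  So computing
$\dist(0,\sigma(H))$ is also hard for minimal rotations, where the
crossed product is simple.  Moreover $Q$ was chosen after $V$.  We may
therefore require all Fourier coefficients of $v$ to be smaller than
$2^{-k}$, at an extra cost polynomial in $k$.
\end{rem}

\begin{rem} {\em Lyapunov exponents and norms.}
For the operators in (1) the Lyapunov exponent at energy $0$ vanishes.
For those in (2) it is at least $\log(3/2)/(2Q)$.  Computing it to a
given number of digits is thus PSPACE-hard as well.  Also, once
$\|v\|_\infty\leq1$ we have $\|9-H^2\|=9-\dist(0,\sigma(H))^2$.  Hence
the same holds for norms of polynomials of bounded degree in the three
canonical unitaries of $C(\T^2)\rtimes_\theta\Z$, with $\theta$ part of
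the input.
\end{rem}

\begin{rem} {\em The role of precision.}
If the degree and the size of the coefficients are bounded, Lemma
\ref{lem:sections} computes $\dist(E,\sigma(H))$ within $\varepsilon$
in time polynomial in $1/\varepsilon$ and the input length.  The theorem
says that $1/\varepsilon$ cannot be replaced here by
$\log(1/\varepsilon)$ unless P $=$ PSPACE.  It is a worst case
statement, and we have not tried to make $D$ small.
\end{rem}

\section{Fixed Frequencies}

The frequencies in Theorem \ref{thm:main} depend on $\Phi$ and are very
close to $(\frac12,0)$.  We now show that, in a somewhat larger class of
operators, hardness does not require unusual frequencies.

\begin{defn}
A vector $\theta\in\R^2$ is {\em quadratically Diophantine} if there is
a positive integer $\tau$ such that $|f(\theta)|\geq(2\|f\|)^{-\tau}$
for every non-zero integer polynomial $f$ in two variables of total
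degree at most $2$.  Here $\|f\|$ is the largest absolute value of a
coefficient.
\end{defn}

Almost every $\theta$ has this property.  Indeed, the set
$\{|f|<\varepsilon\}$ meets a fixed square in measure
$O(\sqrt\varepsilon)$, and the Borel-Cantelli lemma applies.  By
Liouville's inequality, so does every algebraic $\theta$ at which no
such $f$ vanishes, for example $(2^{1/3},3^{1/3})$.  In this section
algorithms may read the digits of $\theta$, and all constants may depend
on $\theta$.

\begin{thm}\label{thm:fixed}
Let $\theta$ be quadratically Diophantine.  There are a constant
$D(\theta)$ and a polynomial time algorithm, with access to the digits
of $\theta$, which does the following.  Given a quantified Boolean
formula $\Phi$, it outputs $n$ in unary and rational trigonometric
polynomials $h$ and $v=v^*$, with values in $M_2(\C)$ and degree at most
$D(\theta)$, such that the operator \eqref{eq:H} has $\|H\|\leq1$ and
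\begin{enumerate}
\item $\min\sigma(H)\leq-2^{-n}$ if $\Phi$ is true;
\item $\min\sigma(H)\geq2^{-n}$ if $\Phi$ is false.
\end{enumerate}
If $\theta$ is also algebraic, then distinguishing these two
inequalities is PSPACE-complete.
\end{thm}

Realize the icosahedral group $A_5$ in $PU(2)$ by matrices with
algebraic entries.  It is generated by its involutions, and each
involution is the class of a reflection.  Apply Lemma \ref{lem:word}
with $g_0=1$.  Then $g_a$ is represented by $1-2P_a$, where $P_a$ is a
projection of rank at most one.  Represent $\iota$ by a reflection too,
and fix an algebraic unit vector $\e\in\C^2$ with $\iota\e\perp\e$.  For
$x=(x',x'')\in\T^2$ let $\|x\|$ be its distance from $0$, and put
$$\varsigma(x)=\sin^2\pi x'+\sin^2\pi x'',\qquad\text{so that}\qquad
4\|x\|^2\leq\varsigma(x)\leq\pi^2\|x\|^2.$$

\begin{lem}\label{lem:detect}
From $\Phi$ one can compute $\varepsilon>0$ with $1/\varepsilon$
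moderate, integers $0\leq t_1<\dots<t_T<L\leq\varepsilon^{-1/10}$ (the
$t_k$ only implicitly), and non-negative trigonometric polynomials
$F_1,\dots,F_d$ of bounded degree with computable coefficients, such
that for $0\leq j<L$:
\begin{enumerate}
\item $F_a(j\theta)\leq\varepsilon$ if $(j,a)=(t_k,a_k)$ for some $k$;
\item $F_a(j\theta)\geq1/\varepsilon$ otherwise.
\end{enumerate}
We may take $\varepsilon$ smaller than any fixed constant.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:congruence} with $B=1$.  Let $1/\rho$ be a large
power of two, at least $M$ and $u_*$.  Adding a multiple of $M$ to $p$,
assume that $4\rho^{-3}\leq p\leq5\rho^{-3}$.  Below, $C$ denotes
constants depending only on $\theta$.

For $e=(j,l)\in\Z\times\Z^2$ put $j(e)=j$ and
$\xi(e)=j\theta-l\in\R^2$.  We first find a basis $e_1,e_2,e_3$ of
$\Z^3$ for which $\xi_i=\xi(e_i)$ and $j_i=j(e_i)$ satisfy
\begin{equation}\label{eq:basis}
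|\xi_i|\leq\rho^8,\qquad 0<j_i\leq\rho^{-C}.
\end{equation}
Give $\Z^3$ the Euclidean norm $(|\xi(e)|^2+j(e)^2/R^2)^{1/2}$, where
$R=\rho^{-9(\tau+1)}$.  A non-zero integer functional
$(j,l)\mapsto w_0j+w\cdot l$ has dual norm at least
$\max(|w|,R|w_0+w\cdot\theta|)$.  By the Diophantine condition this is
at least $\rho^{-9}/C$.  By Mahler's transference theorem
\cite[Chapter VIII]{cassels}, the last successive minimum of a three
dimensional lattice is at most an absolute constant divided by the first
minimum of its dual.  Here it is therefore at most $C\rho^9$.  The
algorithm of \cite{LLL} finds a basis whose vectors are at most twice
that long.  (To run it, replace $\theta$ by a rational vector within
$1/(2R)$, which changes the norm by a factor of at most $2$.)  No $j_i$
is zero, since $|\xi_i|<1$.  Adjusting signs gives \eqref{eq:basis}.

Put $m(u)=\lfloor(u^2+pu)/M\rfloor$ and $t(u)=uj_1+m(u)j_2$.  The
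function $t$ is strictly increasing on the integers $u\geq-p/2$, and
$t(0)=0$.  Let $t_k=t(u_k)$ and $L=t(u_*)+1$.  Then $L\leq\rho^{-C}$.

Observe that $\det(\xi(e),\xi(e'))$ is the determinant of the matrix
with rows $(1,\theta)$, $e$, $e'$.  Hence
$$\Delta=\det(\xi_1,\xi_2),\qquad\Delta_1=\det(\xi_3,\xi_2),\qquad
\Delta_2=\det(\xi_1,\xi_3)$$
are the values at $(1,\theta)$ of three linearly independent integer
linear forms with coefficients at most $\rho^{-C}$.  In particular
$\rho^C\leq|\Delta|\leq1$.  Define coordinates on $\R^2$ by
$x=\lambda_1(x)\xi_1+\lambda_2(x)\xi_2$, and put
$$G_a=\lambda_1^2+p\lambda_1-M\lambda_2-\gamma_a .$$
The coefficients of $\lambda_1$ and $G_a$ are at most $\rho^{-C}$.

If $(j,a)=(t_k,a_k)$, then $j\theta$ is represented by
$x=u_k\xi_1+m(u_k)\xi_2$.  Since $m(u_k)\leq6\rho^{-4}$, we have
\begin{equation}\label{eq:hit}
|x|\leq\rho^3,\qquad|\rho^4\lambda_1(x)|\leq\rho^3,\qquad G_a(x)=0.
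\end{equation}
Now take any other pair $(j,a)$ with $0\leq j<L$, and represent
$j\theta$ by $x=\xi(e)\in[-\frac12,\frac12]^2$ with $j(e)=j$.  We claim
that
\begin{equation}\label{eq:miss}
|\rho^4\lambda_1(x)|>2\rho\qquad\text{or}\qquad|G_a(x)|\geq\rho^C.
\end{equation}
Write $e=n_1e_1+n_2e_2+n_3e_3$, so that $|n_i|\leq\rho^{-C}$ and
$\lambda_i(x)=n_i+n_3\Delta_i/\Delta$ for $i=1,2$.  Then
$\Delta^2G_a(x)$ is an integer quadratic form in
$\Delta,\Delta_1,\Delta_2$.  The coefficient of $\Delta_1^2$ is
$n_3^2$, and that of $\Delta^2$ is $n_1^2+pn_1-Mn_2-\gamma_a$.  If
either is non-zero, then $\Delta^2G_a(x)$ is the value at $\theta$ of a
non-zero integer polynomial of degree at most $2$ with coefficients at
most $\rho^{-C}$.  This gives the second alternative.  Suppose instead
that both vanish and that the first alternative fails.  Then
$|n_1|\leq2\rho^{-3}\leq p/2$, $n_2=m(n_1)$ and $j=t(n_1)$.
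Monotonicity of $t$ gives $0\leq n_1\leq u_*$.  Lemma
\ref{lem:congruence} now gives $(j,a)=(t_k,a_k)$ for some $k$, a
contradiction.

It remains to pass to trigonometric polynomials.  Fix an integer
$C\geq1$ valid in all the estimates so far, and let $K=10C$.  Evaluating
a Taylor polynomial of $\frac1{2\pi}\arcsin$ at $\sin2\pi y$ gives a
trigonometric polynomial equal to $y+O_K(|y|^K)$ near $0$.  Let
$\tilde x$ be the result of applying it to both coordinates of $x$.  For
$|x|\leq\rho$, replacing $x$ by $\tilde x$ changes $\lambda_1$ and $G_a$
by $O_K(\rho^{-C}|x|^K)$.  Define
$$F_a(x)=\rho^{-3K}\Big(G_a(\tilde x)^2
+\big(\rho^4\lambda_1(\tilde x)\big)^{2K}+\varsigma(x)^K\Big),$$
and take $\rho$ small in terms of $K$.  In the situation of
\eqref{eq:hit}, the sum in parentheses is $O_K(\rho^{6K-2C})$, hence at
most $\rho^{5K}$.  For every other pair it is at least $\rho^{2K}$.
This follows from the last term if $|x|>\rho$, and from
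\eqref{eq:miss} and the first two terms if $|x|\leq\rho$.  Thus
$\varepsilon=\rho^K$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
With the notation of Lemma \ref{lem:detect}, put
$$\Pi(x)=\prod_{a=1}^d\Big(1-\frac{2}{1+iF_a(x)}P_a\Big),\qquad
\Pi_L(x)=\Pi(x_{L-1})\cdots\Pi(x_1)\Pi(x_0).$$
Each factor of $\Pi$ is unitary.  It is within $2\varepsilon$ of
$1-2P_a$ if $F_a\leq\varepsilon$, and within $2\varepsilon$ of $1$ if
$F_a\geq1/\varepsilon$.

Choose $\delta>0$, with $1/\delta$ moderate, such that each $F_a$
changes by at most $\varepsilon$ over a distance $\delta$, and such that
$\|j\theta\|>2\delta$ for $0<|j|\leq9L$.  Put $\eta=4dL\varepsilon$.  If
$\|x\|\leq\delta$, then $\Pi_L(x)$ is within $\eta$ of a unimodular
multiple of $\iota$ when $\Phi$ is true, and within $\eta$ of a
unimodular scalar when $\Phi$ is false.

Let $\chi=(1+\varsigma/(\varepsilon\delta^2))^{-1}$.  Then
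$0<\chi\leq1$, $\chi(0)=1$, and $\chi(x)\leq\varepsilon$ for
$\|x\|\geq\delta$.  Define an auxiliary operator by
\begin{multline}\label{eq:form}
\langle H'_x\psi,\psi\rangle=\sum_j\|\psi_{j+1}-\Pi(x_j)\psi_j\|^2\\
+\frac1{2L}\sum_j\chi(x_j)\Big(2|\langle\psi_{j+L},\e\rangle|^2
-|\langle\psi_j,\e\rangle|^2\Big).
\end{multline}
It has the form \eqref{eq:H}, with off-diagonal coefficient $-\Pi$ and
diagonal coefficient
$2+\frac1{2L}(2\chi(x-L\theta)-\chi(x))\e\e^*$.  Thus each potential
well is followed, $L$ sites later, by a barrier.  The product $\Pi_L$
decides whether the barrier is felt by the state that the well
attracts.

Suppose that $\Phi$ is false, and let $x$ be arbitrary.  If
$\|x_j\|\leq\delta$, let $\mathcal E_j$ be the part of the first sum in
\eqref{eq:form} indexed by $[j,j+L)$.  By unitarity and the
Cauchy-Schwarz inequality,
$\|\psi_{j+L}-\Pi_L(x_j)\psi_j\|^2\leq L\mathcal E_j$.  Hence
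\begin{align*}
|\langle\psi_j,\e\rangle|^2
&\leq|\langle\Pi_L(x_j)\psi_j,\e\rangle|^2+2\eta\|\psi_j\|^2\\
&\leq2|\langle\psi_{j+L},\e\rangle|^2+2L\mathcal E_j+2\eta\|\psi_j\|^2.
\end{align*}
So the index $j$ contributes at least
$-\mathcal E_j-4d\varepsilon\|\psi_j\|^2$ to the second line of
\eqref{eq:form}.  The intervals $[j,j+L)$ arising in this way are
disjoint, by the choice of $\delta$.  Every other index contributes at
least $-\varepsilon\|\psi_j\|^2$.  Since $L\leq\varepsilon^{-1/10}$ and
$\varepsilon$ is small, we conclude that
$$H'\geq-4d\varepsilon\geq-\frac1{512L^2}.$$

Suppose that $\Phi$ is true, and take $x=0$.  Define unit vectors by
$\e_0=\e$ and $\e_{j+1}=\Pi(j\theta)\e_j$ for $j\in\Z$, and put
$\psi_j=\max(0,1-|j|/(8L))\,\e_j$.  Then $\|\psi\|^2\leq16L$, and the
first sum in \eqref{eq:form} equals $1/(4L)$.  Since
$|\langle\e_L,\e\rangle|\leq\eta$, the index $j=0$ contributes at most
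$(2\eta^2-1)/(2L)$ to the second line.  The other positive terms there
have $0<|j|\leq9L$, so they add up to at most $16\varepsilon$.  For
small $\varepsilon$ we get $\langle H'_0\psi,\psi\rangle\leq-1/(8L)$,
and therefore
$$\min\sigma(H')\leq-\frac1{128L^2}.$$

Finally we clear denominators.  The function
$$f(x)=\chi(x)^{-1}\chi(x-L\theta)^{-1}\prod_{a=1}^d(1+F_a(x)^2)$$
is a trigonometric polynomial of bounded degree, and $f\geq1$.  Let it
act on $\psi_j$ as multiplication by $f(x_j)$, and put
$H''=f\,(H'+\frac1{256L^2})\,f$.  Then $H''$ has the form \eqref{eq:H},
and its coefficients are trigonometric polynomials of bounded degree
with computable Fourier coefficients.  Because $f\geq1$, we have
$H''\geq1/(512L^2)$ if $\Phi$ is false, and
$\min\sigma(H'')\leq-1/(256L^2)$ if $\Phi$ is true.  Round the Fourier
coefficients, keeping self-adjointness and changing $H''$ by at most
$1/(1024L^2)$ in norm.  Dividing by a moderate power of two then gives
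the required $H$.

For algebraic $\theta$ the digits can be computed in polynomial time.
Since $\min\sigma(H)=\dist(-1,\sigma(H))-1$ when $\|H\|\leq1$, Lemma
\ref{lem:upper} shows that the problem is in PSPACE.
\end{proof}

\begin{rem} {\em A hard finite dimensional normed space.}
If $\|H\|\leq1$, then $\|1-H\|=1-\min\sigma(H)$.  Taking
$\theta=(2^{1/3},3^{1/3})$, we obtain a single finite dimensional
subspace of the simple C$^*$-algebra $M_2(C(\T^2)\rtimes_\theta\Z)$,
spanned by matrix units times monomials in the canonical unitaries, on
which computing $n$ digits of the norm is PSPACE-complete.
\end{rem}

\begin{rem} {\em What is not covered.}
Theorem \ref{thm:main} concerns scalar Schr\"{o}dinger operators but
lets the frequencies vary.  Theorem \ref{thm:fixed} fixes the
frequencies but uses $2\times2$ blocks and a non-constant off-diagonal
coefficient.  We do not know whether the problem is hard for scalar
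Schr\"{o}dinger operators at a fixed Diophantine pair of frequencies.
\end{rem}

\end{document}
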